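\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathsf{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\md}{\,\mathsf{d}}

\begin{document}

\title{Hop in high dimensions: a short, time-reversal proof of the scaling limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hop, one half of the Hug and Hop sampler of Ludkin and Sherlock, proposes Gaussian jumps that are stretched along the gradient of the log-target. Its scaling limit on product targets was obtained by expanding four divergent terms of the log acceptance ratio until they cancel. We give a short proof that avoids this expansion. The Hop proposal is exactly a Gaussian mixture of Langevin-type proposals, indexed by a drift coefficient $t$, and time reversal asymptotically replaces $t$ with $1-t$. Reversal therefore shifts the proposal along the gradient, and the acceptance ratio becomes the likelihood ratio of two univariate Gaussians. The argument needs only a bounded second derivative. The original assumptions on the third derivative and on moments are removed, and the along-gradient scaling need not diverge.
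\end{abstract}

\section{Introduction}

The efficiency of a Metropolis-Hastings algorithm \citep{Hastings1970} depends on how far it can propose to move while keeping a reasonable chance of acceptance. Since \citet{RGG1997} and \citet{RR1998}, this trade-off has been studied through limits in which the number of independent components of the target grows. The early proofs expand the log acceptance ratio term by term. Later work shortens the calculation by using the symmetry between a move and its reverse \citep{Beskos2013,VK2021,VLZ2023,DSZ2026}, in settings where the proposal, like the target, is a product over components.

The Hop proposal of \citet{LS2023} is not a product, since both its scale and its principal axis depend on the whole gradient. The central result of that article, its Theorem~2, shows that Hop can nonetheless change the log-density by amounts of any order below $d^{1/2}$ in dimension $d$, with an acceptance rate that does not vanish. Subsequent work has analysed the companion Hug kernel \citep{AS2025} and couplings of the sampler \citep{PS2022}, but we know of no other proof of this limit.

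We prove the theorem, under weaker assumptions, by reducing Hop to a product proposal. One scalar auxiliary variable accounts for the principal axis, and a change of measure accounts for the scale. Section~\ref{sec:hop} states the result and describes the idea. The complete proof is in Appendix~\ref{app:proof} and relies on none of the results cited here.

\subsection{Notation}

For a positive density $\pi$ on $\R^d$, set $\ell=\log\pi$, $g=\nabla\ell$ and $\ghat=g/\|g\|$. We write $\Normal(\cdot\,;a,\Sigma)$ for the density of $\Normal(a,\Sigma)$, and $\phi$ and $\Phi$ for the standard Gaussian density and distribution function. Limits are taken as $d\to\infty$, and dependence on $d$ is usually suppressed. Convergence in distribution is denoted by $\Longrightarrow$, while $\cO_P$ and $o_P$ denote orders in probability. Numbered items in \citet{LS2023} refer to the arXiv version.

\section{The Hop kernel and its reversal}\label{sec:hop}

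\subsection{The Hop kernel}

Given scalings $\lambda,\mu>0$, Hop proposes a move from $x$ to $y$ with density
\begin{equation}\label{eq:q}
q(x,y)=\Normal\left(y;\,x,\ \frac{\mu^2I+(\lambda^2-\mu^2)\ghat(x)\ghat(x)^\top}{\|g(x)\|^2}\right),
\end{equation}
and accepts it with probability
\[
\alpha(x,y)=1\wedge r(x,y),\qquad r(x,y)=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.
\]
Where $g(x)=0$, formula \eqref{eq:q} is undefined and we use $\Normal(x,\mu^2I)$. The following theorem is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let $\pi(x)=\exp\{\sum_{i=1}^d\ell_1(x_i)\}$, where $e^{\ell_1}$ is a probability density on $\R$, $\ell_1\in C^2$ and $|\ell_1''|\le T<\infty$. Fix $\kappa>0$, and let $\lambda=\lambda_d$ and $\mu=(\kappa\lambda_d)^{1/2}$, with
\begin{equation}\label{eq:lambda}
\liminf_{d\to\infty}\lambda_d>\kappa
\qquad\text{and}\qquad
\lambda_d\,d^{-1/2}\to0.
\end{equation}
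If $X\sim\pi$, $Y\mid X\sim q(X,\cdot)$ and $U\sim\Normal(-\kappa/2,1)$, then
\begin{equation}\label{eq:joint}
\left(\alpha(X,Y),\ \frac{\ell(Y)-\ell(X)}{\lambda}\right)
\Longrightarrow
\left(1\wedge e^{\kappa U},\ U\right),
\end{equation}
and consequently
\begin{equation}\label{eq:rate}
\E[\alpha(X,Y)]\to2\Phi(-\kappa/2).
\end{equation}
\end{theorem}

Theorem~2 of \citet{LS2023}, in which stationarity of $X$ is implicit, has the same conclusions. It assumes in addition that $\ell_1'''$ exists and is Lipschitz, that certain moments of $\ell_1'$, $\ell_1''$ and $\ell_1'''$ are finite, and that $\lambda_d\to\infty$. It is therefore a special case of Theorem~\ref{thm:main}.

The proof shows that $\|g(X)\|$ and $\|g(Y)\|$ diverge in probability. Hence the limit is unaffected by the convention at $g(x)=0$, or by the practical safeguard of using $1\vee\|g(x)\|^2$ as the denominator in \eqref{eq:q}.

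\subsection{Hop as a mixture of Langevin proposals}\label{sec:mixture}

For $\lambda>\kappa$, define
\[
\sigma(x)=\frac{\mu}{\|g(x)\|},\qquad
\tau^2=\frac{\lambda^2-\mu^2}{\mu^4}=\frac{1}{\kappa^2}\left(1-\frac{\kappa}{\lambda}\right),
\]
with $\sigma(x)=\mu$ if $g(x)=0$. Let $\Theta\sim\Normal(0,\tau^2)$ and $Z\sim\Normal(0,I)$ be independent. Then
\begin{equation}\label{eq:mixture}
Y=x+\Theta\,\sigma(x)^2g(x)+\sigma(x)Z
\end{equation}
is Gaussian with mean $x$ and variance $\sigma(x)^2I+\tau^2\sigma(x)^4g(x)g(x)^\top$, so its density is exactly $q(x,\cdot)$. Given $\Theta=t$, \eqref{eq:mixture} is an Euler step for a diffusion with drift $tg$. The usual Langevin proposal has $t=1/2$.

This representation suggests where the limit comes from. While the law of that diffusion is close to $\pi$, its time reversal should have drift close to $-tg+\nabla\log\pi=(1-t)g$ \citep{Anderson1982}. Reversal should thus replace $\Theta$ with $1-\Theta$, which has the law of $\Theta+1$. Adding $1$ to $\Theta$ moves $Y$ a distance $\mu^2/\|g(x)\|$ along the gradient. The standard deviation in that direction is $\lambda/\|g(x)\|$, so the shift is $\kappa$ standard deviations, and $r$ should behave as the likelihood ratio of $\Normal(\kappa,1)$ to $\Normal(0,1)$.

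Appendix~\ref{app:proof} makes this rigorous without using diffusions. Lemma~\ref{lem:fixed} proves the reversal rule when $\sigma(x)$ is replaced by a constant, and Lemma~\ref{lem:true} restores $\sigma(x)$.

\subsection{Parallels with earlier arguments}

\citet[Appendix~E]{LS2023} split $\log r$ into four divergent terms and track them to within $o_P(1)$. This takes two propositions, five lemmas and two corollaries, and involves third-order expansions and the variances of cubic polynomials in correlated Gaussians. Here the main cancellation is automatic. A crude bound on a one-component log-likelihood ratio controls its second moment, and its mean is then just as small because both densities integrate to one. The only expansions left are those of $\log(1+\eta)$ and of $\ell_1$ to second order, and $\ell(Y)-\ell(X)$ is needed only to within $o_P(\lambda)$.

Controlling the mean of a log ratio by its second moment is the device of \citet{Beskos2013} and \citet{VK2021}; we apply it to two different proposals, with coefficients $t$ and $1-t$. Langevin proposals with an adjustable drift coefficient appear in \citet{BB2022}, and gradient-based proposals obtained by integrating out an auxiliary variable appear in \citet{TP2018} and \citet{GLR2026}. The change of measure is Le Cam's contiguity argument \citep[e.g.][Chapter~6]{vdV1998}. Our contribution is to write Hop as \eqref{eq:mixture} and to derive its limit from the rule $t\mapsto1-t$.

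\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Notation and definitions}

Let $g_1=\ell_1'$ and $m=\E[g_1(X_1)^2]$. This is positive because $\ell_1$ is not constant, and finite by Proposition~\ref{prop:moments} below. Set
\[
s^2=\frac{\mu^2}{md},\qquad \eta(x)=\frac{\|g(x)\|^2}{md}-1,
\]
so that $\sigma(x)^2=s^2/\{1+\eta(x)\}$ whenever $g(x)\ne0$. By \eqref{eq:lambda}, $\mu^2=o(d^{1/2})$ and $ds^4\to0$. We take $d$ large enough that $s\le1$ and $\lambda>\kappa$.

For $t\in\R$, define two positive probability densities on $\R^d\times\R^d$:
\begin{align*}
p_t(x,y)&=\pi(x)\,\Normal\left(y;\,x+ts^2g(x),\,s^2I\right),\\
f_t(x,y)&=\pi(x)\,\Normal\left(y;\,x+t\sigma(x)^2g(x),\,\sigma(x)^2I\right).
\end{align*}
Up to an additive constant depending only on $d$, their logarithms are
\begin{equation}\label{eq:logdens}
\ell(x)-d\log\sigma-\frac{\|y-x\|^2}{2\sigma^2}+t(y-x)^\top g(x)-\frac{t^2\sigma^2}{2}\|g(x)\|^2,
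\end{equation}
with $\sigma=s$ and $\sigma=\sigma(x)$ respectively. In both lemmas $t$ is fixed, and $C$ denotes constants that depend only on $t$ and $\ell_1$.

\subsection{Elementary results}

The following facts are known; for the first see, for example, \citet[Section~5.4]{AC2024}.

\begin{proposition}\label{prop:moments}
All moments of $g_1(X_1)$ are finite, and $\E[\ell_1''(X_1)]=-m$.
\end{proposition}

\begin{proof}
For any $a\in\R$, $\ell_1(x+a)\ge\ell_1(x)+ag_1(x)-Ta^2/2$. Exponentiating and integrating over $x$ gives $\E[e^{ag_1(X_1)}]\le e^{Ta^2/2}$. Hence $g_1e^{\ell_1}$ and its derivative $(\ell_1''+g_1^2)e^{\ell_1}$ are both integrable, so the latter integrates to zero.
\end{proof}

\subsection{Reversal at a constant scale}

\begin{lemma}\label{lem:fixed}
If $(X,Y)\sim p_t$ then, in probability,
\begin{itemize}
\item[(a)] $\log\{p_{1-t}(Y,X)/p_t(X,Y)\}\to0$;
\item[(b)] $d^{1/2}\{\eta(Y)-\eta(X)\}\to0$;
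\item[(c)] $\lambda^{-1}\{\ell(Y)-\ell(X)-(Y-X)^\top g(X)\}\to-\kappa/2$.
\end{itemize}
\end{lemma}

\begin{proof}
The pairs $(X_i,Y_i)$ are i.i.d., with $Y_i=X_i+s\{Z_i+tsg_1(X_i)\}$ and $Z\sim\Normal(0,I)$ independent of $X$. Write $p_t(x,y)=\prod_iu(x_i,y_i)$ and $p_{1-t}(y,x)=\prod_iv(x_i,y_i)$, where $u$ and $v$ are probability densities on $\R^2$. For scalars $x$ and $y$, \eqref{eq:logdens} shows that $\Lambda=\log(v/u)$ equals
\[
\Bigl[\ell_1(y)-\ell_1(x)-(y-x)\{tg_1(x)+(1-t)g_1(y)\}\Bigr]
+\frac{s^2}{2}\left\{t^2g_1(x)^2-(1-t)^2g_1(y)^2\right\}.
\]
Since $g_1$ is $T$-Lipschitz, the mean value theorem bounds the square bracket in absolute value by $(|t|+|1-t|)T(y-x)^2$. Thus
\[
|\Lambda|\le Cs^2K,\qquad\text{where}\quad K(x,y)=\frac{(y-x)^2}{s^2}+g_1(x)^2+g_1(y)^2.
\]
The Lipschitz property also gives $K(X_1,Y_1)\le C\{Z_1^2+g_1(X_1)^2\}$, so $\int K^2u\le C$. As $K$ is symmetric, the same bound with $1-t$ in place of $t$ gives $\int K^2v\le C$. Therefore
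\begin{equation}\label{eq:key}
\int\Lambda^2(u+v)\le Cs^4
\qquad\text{and}\qquad
\int K|\Lambda|(u+v)\le Cs^2.
\end{equation}
We combine these with the inequality $|u-v|\le|\Lambda|(u+v)$, which follows from the mean value theorem for the exponential function.

(a) Jensen's inequality gives $\int\Lambda u\le0\le\int\Lambda v$, so
\[
\left|\int\Lambda u\right|\le\int\Lambda(v-u)\le\int\Lambda^2(u+v).
\]
By \eqref{eq:key}, the mean and variance of $\sum_i\Lambda(X_i,Y_i)$ are both $\cO(ds^4)$, and so tend to zero.

(b) Let $D_i=g_1(Y_i)^2-g_1(X_i)^2$. The law of $x$ under $u$ and the law of $y$ under $v$ both have density $e^{\ell_1}$, so by \eqref{eq:key},
\[
|\E[D_1]|=\left|\int g_1(y)^2(u-v)\right|\le Cs^2.
\]
Also $|D_1|\le T|Y_1-X_1|\,|g_1(X_1)+g_1(Y_1)|\le TsK(X_1,Y_1)$, so $\E[D_1^2]\le Cs^2$. The quantity in (b) is $m^{-1}d^{-1/2}\sum_iD_i$. Its mean is $\cO(d^{1/2}s^2)$ and its variance is $\cO(s^2)$, and both tend to zero.

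(c) For some $X_i^*$ between $X_i$ and $Y_i$,
\[
W_i:=\frac{\ell_1(Y_i)-\ell_1(X_i)-(Y_i-X_i)g_1(X_i)}{s^2}
=\frac12\{Z_i+tsg_1(X_i)\}^2\ell_1''(X_i^*).
\]
As $s\to0$, dominated convergence gives $\E|W_1-\frac12Z_1^2\ell_1''(X_1)|\to0$. Hence, by the law of large numbers and Proposition~\ref{prop:moments}, $d^{-1}\sum_iW_i\to-m/2$ in probability. Multiplying by $ds^2/\lambda=\kappa/m$ gives (c).
\end{proof}

\subsection{Restoring the position-dependent scale}

\begin{lemma}\label{lem:true}
Statements (b) and (c) also hold when $(X,Y)\sim f_t$, and
\[
\delta_d(t):=\iint|f_{1-t}(y,x)-f_t(x,y)|\md x\md y\to0.
\]
\end{lemma}

\begin{proof}
Let $(X,Y)\sim f_t$ and write $\eta=\eta(X)$. Since $\E[g_1(X_1)^4]<\infty$, we have $\eta=\cO_P(d^{-1/2})$. In particular $g(X)\ne0$ with probability tending to one, and then $Y-X=\sigma(X)\{Z+t\mu\ghat(X)\}$ with $Z\sim\Normal(0,I)$ independent of $X$. As $\mu^2=o(d^{1/2})$,
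\[
S:=\frac{\|Y-X\|^2}{ds^2}-1
=\frac{\|Z\|^2+2t\mu Z^\top\ghat(X)+t^2\mu^2}{d(1+\eta)}-1
=\cO_P(d^{-1/2}).
\]
From \eqref{eq:logdens},
\begin{equation}\label{eq:weight}
\log\frac{f_t(X,Y)}{p_t(X,Y)}
=\frac d2\{\log(1+\eta)-(1+S)\eta\}+\frac{t^2\mu^2\eta}{2}
=-\frac d4\,\eta(\eta+2S)+o_P(1),
\end{equation}
which is $\cO_P(1)$. For any Borel sets $A_d$ and any $M>0$,
\[
\int_{A_d}f_t\le M\int_{A_d}p_t+\Prob\{f_t(X,Y)>Mp_t(X,Y)\}.
\]
Letting $d\to\infty$ and then $M\to\infty$ shows that sets whose probability vanishes under $p_t$ also have vanishing probability under $f_t$. Thus (a), (b) and (c) all hold under $f_t$.

By (b), $\eta(Y)=\eta+o_P(d^{-1/2})$. Since $S$ is symmetric in $X$ and $Y$, the calculation in \eqref{eq:weight} also gives
\[
\log\frac{f_{1-t}(Y,X)}{p_{1-t}(Y,X)}
=-\frac d4\,\eta(Y)\{\eta(Y)+2S\}+o_P(1)
=-\frac d4\,\eta(\eta+2S)+o_P(1).
\]
Subtracting \eqref{eq:weight} and using (a), we find that $R:=f_{1-t}(Y,X)/f_t(X,Y)\to1$ in probability. Finally $\E[R]=1$, so $\delta_d(t)=\E|R-1|=2\E[(1-R)^+]\to0$ by bounded convergence.
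\end{proof}

\subsection{Proof of \eqref{eq:joint} and \eqref{eq:rate}}

Let $\nu$ be the $\Normal(0,\tau^2)$ density. By \eqref{eq:mixture}, the pair $(X,Y)$ of Theorem~\ref{thm:main} has density
\[
F(x,y):=\pi(x)q(x,y)=\int\nu(t)f_t(x,y)\md t.
\]
Replacing $\Theta$ with $\Theta+1$ in \eqref{eq:mixture} gives instead
\[
F_+(x,y):=\int\nu(t-1)f_t(x,y)\md t=F\left(x,\,y-\sigma(x)^2g(x)\right).
\]
Suppose that $g(x)\ne0$. Under $q(x,\cdot)$, the variable $\xi(x,y)=(y-x)^\top g(x)/\lambda$ is $\Normal(0,1)$ and is independent of the part of $y-x$ orthogonal to $g(x)$. The shift by $\sigma(x)^2g(x)$ leaves that part unchanged and moves $\xi$ by $\mu^2/\lambda=\kappa$. Hence
\begin{equation}\label{eq:shift}
\frac{F_+(x,y)}{F(x,y)}=\frac{\phi(\xi-\kappa)}{\phi(\xi)}=e^{\kappa(\xi-\kappa/2)}.
\end{equation}

Since $\nu$ is even, the substitution $t\mapsto1-t$ gives $F(y,x)=\int\nu(t-1)f_{1-t}(y,x)\md t$. As $r(x,y)=F(y,x)/F(x,y)$,
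\begin{equation}\label{eq:L1}
\E\left|r(X,Y)-\frac{F_+(X,Y)}{F(X,Y)}\right|
=\iint|F(y,x)-F_+(x,y)|\md x\md y
\le\int\nu(t-1)\delta_d(t)\md t.
\end{equation}
By \eqref{eq:lambda}, for large $d$, $\tau$ is bounded away from zero and is at most $1/\kappa$. So $\nu$ is at most a fixed multiple of the $\Normal(0,\kappa^{-2})$ density. Since $\delta_d\le2$, Lemma~\ref{lem:true} and dominated convergence show that \eqref{eq:L1} tends to zero. The same domination carries the convergences in probability (b) and (c) from each $f_t$ to the mixture $F$.

Set $U_d=\xi(X,Y)-\kappa/2$. Since $\Prob\{g(X)=0\}\to0$, we have $U_d\Longrightarrow U$, while \eqref{eq:shift}, \eqref{eq:L1} and (c) give
\[
r(X,Y)=e^{\kappa U_d}+o_P(1),\qquad
\frac{\ell(Y)-\ell(X)}{\lambda}=U_d+o_P(1).
\]
This proves \eqref{eq:joint}. Because $\alpha$ is bounded and $e^{\kappa w}\phi(w+\kappa/2)=\phi(w-\kappa/2)$,
\[
\E[\alpha(X,Y)]\to\E\left[1\wedge e^{\kappa U}\right]
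=\int_0^\infty\phi(w+\kappa/2)\md w+\int_{-\infty}^0\phi(w-\kappa/2)\md w
=2\Phi(-\kappa/2),
\]
which is \eqref{eq:rate}. \qed

\end{document}
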